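# Asymptotic equivalence of the $M/G/\infty$ queue and its Gaussian approximation: the sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The length of a stationary $M/G/\infty$ queue with arrival rate $\lambda$ is recorded every $\delta$ time units on $[0,T]$, and the service time density is unknown. For large $\lambda$ it is customary to treat such a record as Gaussian. We determine when this is legitimate in every decision problem with bounded loss. Suppose that the density is supported on $[0,1]$, is bounded away from zero there, and ranges over a Hölder ball of order $\alpha\ge2$. As $T,\lambda\to\infty$, the queue and the Gaussian sequence with the same mean and covariance are asymptotically equivalent in Le Cam's sense if and only if
$$\lambda\delta\big/\min\{\delta^{-1/2},\,T^{1/(4\alpha+2)}\}\to\infty .$$
Above this threshold both are equivalent to an explicit white noise model. Below it there is a decision problem in which the queue is strictly more informative than its Gaussian approximation.

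**Short Title:** Asymptotic equivalence for the $M/G/\infty$ queue

**AMS Subject Classification:** 62B15, 60K25, 62G20, 62M09

## 1 Introduction

In the $M/G/\infty$ system customers arrive in a Poisson stream of rate $\lambda$, never wait, and leave after independent service times with distribution $G$. Suppose that only the number $X(t)$ of customers present can be seen, and only at times $\delta,2\delta,\ldots,n\delta=T$. This paper is about the information on $G$ contained in such data.

Recovering $G$ without following individual customers is a problem that goes back to Brown (1970). Pickands & Stine (1997) and Bingham & Pitts (1999) approached it through the covariance function of the queue length. Goldenshluger (2015) put it in the minimax framework and bounded the risk of a local polynomial estimator. Other observation schemes and related models are treated in Goldenshluger (2018), Goldenshluger & Koops (2019) and Goldenshluger & Jacobovic (2021).

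The obstacle to an optimality theory is that the likelihood is a sum over all matchings of arrivals with departures. For this reason Goldenshluger (2015, Section 6) studied lower bounds in a Gaussian model. He regarded statistical equivalence of the queue and the Gaussian model for large $\lambda$ as plausible, and noted that it had no proof. Heavy traffic limit theorems such as that of Borovkov (1967) do not supply one. They concern a fixed time interval, and on long intervals the two laws can be told apart.

We answer the equivalence question for service time densities that are supported on $[0,1]$, bounded below, and Hölder of order $\alpha\geq2$. Let $d=\min\{1/\delta,\,T^{1/(2\alpha+1)}\}$ be the effective number of parameters. We prove that, as $T,\lambda\to\infty$, *the queue and its Gaussian approximation are asymptotically equivalent if and only if $\lambda\delta/\sqrt d\to\infty$.* On a fixed grid it is enough that $\lambda\to\infty$, however slowly. On a grid that is too fine, equivalence fails however fast $\lambda$ grows. When it holds, the queue is also equivalent to a white noise model.

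The proof does not compute the likelihood. It uses two invariances: the queue length is unchanged if two customers exchange their departure epochs, and if one customer is cut into two consecutive ones. The first yields bounds on all derivatives of the likelihood, and these bounds do not grow with $\lambda$ when the mean service time is fixed. The second shows that the Fisher information differs from the Gaussian one by a relative amount $O(1/(\lambda\delta))$ in the same directions. A cubic statistic shows that this order is attained.

Nonparametric equivalence theory began with Brown & Low (1996) and Nussbaum (1996). The closest earlier result is that of Golubev, Nussbaum & Zhou (2010), who proved that a stationary *Gaussian* sequence is equivalent to white noise with the log-spectral density as drift. We are not aware of a result of this kind for a queue. We borrow from that paper the idea of bracketing an experiment between two simpler ones, and from Nussbaum (1996) the passage from local to global equivalence. Our converse ends with an error-counting argument of the type used by Low & Zhou (2007) and Ray & Schmidt-Hieber (2018).

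Section 2 defines the experiments. Section 3 presents the properties of the queue-length process on which everything else rests. Sections 4 and 5 state the equivalence theorem and its converse. All proofs are collected in Section 6.

## 2 Problem formulation

The queue is in the steady state, $\lambda$ is known, and we observe $X^n=(X_1,\ldots,X_n)$, where $X_i=X(i\delta)$. Service times have a density $g$ on $[0,1]$. We assume that $M:=1/\delta$ is an integer, $M\ge2$, and we write
$$\kappa:=\lambda\delta$$
for the mean number of arrivals per sampling interval.

**Definition 1.** Let $\alpha>0$ and $0<b<1<L$, and let $\lfloor\alpha\rfloor$ be the largest integer strictly below $\alpha$. The class $\mathscr G=\mathscr G_\alpha(b,L)$ consists of the probability densities $g\ge b$ on $[0,1]$ such that
$$\max_{j\le\lfloor\alpha\rfloor}\|g^{(j)}\|_\infty+\sup_{x\ne y}\frac{|g^{(\lfloor\alpha\rfloor)}(x)-g^{(\lfloor\alpha\rfloor)}(y)|}{|x-y|^{\alpha-\lfloor\alpha\rfloor}}\le L .$$

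Let $\Lambda_k(x)=(1-|x/\delta-k|)_+$, $k=0,\ldots,M$. Linear combinations of these functions on $[0,1]$ will be called *splines*. We use the following linear functionals of $g$:
$$p_k(g)=\int_0^1 g\Lambda_k,\qquad m(g)=\int_0^1xg(x)\,dx=\sum_k k\delta\,p_k(g),$$
$$v(g)=\sum_k(k\delta)^2p_k(g),\qquad f_g(\omega)=\sum_k p_k(g)(1-\cos k\delta\omega).$$

We compare three experiments with parameter $g\in\mathscr G$.

- In $\mathsf E_Q$ we observe $X^n$.
- In $\mathsf E_G$ we observe the Gaussian vector with the same means $\lambda m(g)$ and the same covariances $\lambda\int_{|i-j|\delta}^\infty[1-G(x)]\,dx$.
- In $\mathsf E_W$ we observe, independently,
$$Z_0\sim\mathcal N\Big(m(g),\frac{v(g)}{\lambda T}\Big),\qquad dZ(\omega)=\log f_g(\omega)\,d\omega+\sqrt{2\pi/T}\,d\mathbb W(\omega),\quad 0<\omega\le\pi/\delta,$$
where $\mathbb W$ is a standard Wiener process.

For $\mathsf E=(P_g)$ and $\mathsf F=(Q_g)$, the *deficiency* $\mathfrak d(\mathsf E,\mathsf F)$ is the infimum over Markov kernels $\mathcal K$ of $\sup_g\|\mathcal KP_g-Q_g\|_{\rm TV}$. We write $\mathsf F\preceq\mathsf E$ if it is zero. The Le Cam distance $\Delta(\mathsf E,\mathsf F)$ is the larger of the two deficiencies. For losses with values in $[0,1]$, every risk function available in $\mathsf F$ can be matched in $\mathsf E$ up to $\mathfrak d(\mathsf E,\mathsf F)$; see Le Cam (1986).

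Limits are taken along sequences of $(T,\delta,\lambda)$ such that
$$T\to\infty,\qquad\text{and either }\ \alpha\ge2\ \text{ or }\ T\delta^4\to\infty. \tag{A}$$
We put $d:=\min\{M,T^{1/(2\alpha+1)}\}$.

Unless stated otherwise, $c$, $C$ and the constants implied by $\asymp$ depend on $\alpha,b,L$ only. The $L_2$, Euclidean, Frobenius and operator norms are denoted by $\|\cdot\|$, $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$.

## 3 Queue-length process

Call $((i-1)\delta,i\delta]$ the $i$th cell. A customer has *type* $u=(i,j)$ if it arrives in cell $i$ and leaves in cell $j$. Let $1_u$ be the indicator of $\{i,\ldots,j-1\}$. Then
$$(X_l)_{l\in\mathbb Z}=\sum_uN_u1_u, \tag{1}$$
where the $N_u$ are independent Poisson variables with means $\nu(u)=\kappa p_{j-i}(g)$.

For arbitrary intensities $\nu$ we call (1) the *Poisson version*. The *Gaussian version* is obtained by taking independent $N_u\sim\mathcal N(\nu(u),\nu(u))$. For the intensities above it gives $\mathsf E_G$.

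All three experiments depend on $g$ only through the numbers $p_k(g)$. Hence they are defined on the convex set
$$\mathscr C:=\Big\{g:\ \textstyle\int g=1,\ \|g\|_\infty\le4L,\ p_k(g)\ge b\delta/4\ \text{ for }0\le k\le M\Big\}\supset\mathscr G .$$
Perturbations of $g$ are taken from $\mathscr H:=\{h\in L_\infty[0,1]:\int h=0\}$ and are measured in the norm
$$\|h\|_*^2:=\|h\|^2+(\lambda+M)\,m(h)^2 .$$

Let $\nabla_uF(x)=F(x+1_u)-F(x)$ be the effect of adding a customer of type $u$. Our first result splits the process into independent blocks.

**Proposition 1.** *There is an integer $W=W(b,L)$ with the following property. Let $B\ge4W$ be an integer, and let*
$$\mathcal T=\{(i,j):1\le i\le j\le(B+W)M,\ j-i\le M\}.$$
*There are functions $\nu_g$ on $\mathcal T$, affine in $g$ with linear part $h\mapsto\dot\nu_h$, such that the following statements hold for $g\in\mathscr C$ and $h\in\mathscr H$.*

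(i) *The translates of $\nu_g$ by multiples of $BM$ cells add up to $\kappa p_{j-i}(g)$.*

(ii) *$\nu_g(u)\asymp\lambda\delta^2$ and $|\dot\nu_h(u)|\le C\lambda\delta^2\|h\|_\infty$ for $u\in\mathcal T$.*

(iii) *One has*
$$\sum_u\dot\nu_h(u)\nabla_u=\sum_{r=1}^{B+W}\Big[\sum_ua_r^{(1)}(u)\nabla_u+\sum_{u,v}a_r^{(2)}(u,v)\nabla_u\nabla_v\Big],$$
*where the $r$th term involves only types in $\mathcal T$ whose cells lie in $(r-2,r+1]$, and*
$$|a^{(1)}_r(u)|\le C\lambda\delta^2|m(h)|,\qquad\sum_{u,v}\frac{a^{(2)}_r(u,v)^2}{\nu_g(u)\nu_g(v)}\le C\|h\|^2 .$$

A *block* is the vector (1) with intensities $\nu_g$. It has $n_B=(B+W)M-1$ coordinates. Let $\mathsf B_Q^+$ and $\mathsf B_G^+$ be the experiments of observing its Poisson and Gaussian versions. In $\mathsf B_Q^-$ and $\mathsf B_G^-$ only the coordinates in $\mathcal I=\{WM,\ldots,BM\}$ are observed.

By (i), the stationary sequence is a sum of independent translated blocks. No other block contributes to the coordinates in $\mathcal I$. Therefore, in both versions,
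$$(\mathsf B^-)^{\otimes2N}\preceq\mathsf E\preceq(\mathsf B^+)^{\otimes2(N+2)},\qquad N:=[T/(2B)], \tag{2}$$
where $[\cdot]$ is the integer part.

**Proposition 2.** *Let $g\in\mathscr C$ and $h\in\mathscr H$. In any of the four block experiments, let $\pi_t$ be the density under $g+th$. Then for all $r\geq1$*
$$\Big\{\mathrm E_g\big[\partial_t^r\pi_t|_{t=0}\big/\pi_0\big]^2\Big\}^{1/2}\le r!\,\big(C\sqrt B\,\|h\|_*\big)^r .$$

Write $I_Q^\pm(h)$ and $I_G^\pm(h)$ for the Fisher informations of the block experiments at $g$ in the direction $h$. They will be compared with
$$J_g(h):=\frac{\lambda m(h)^2}{v(g)}+\frac1{2\pi}\int_0^{\pi/\delta}\Big(\frac{f_h(\omega)}{f_g(\omega)}\Big)^2d\omega .$$

**Proposition 3.** *Let $g\in\mathscr C$ and $h\in\mathscr H$.*

(i) *$I_G^-(h)\le BJ_g(h)\le I_G^+(h)\le I_G^-(h)+C\|h\|_*^2$.*

(ii) *If $\kappa\ge1$ and $0<\epsilon\le1$, then each of the four informations $I$ satisfies*
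$$|I(h)-BJ_g(h)|\le CB\Big[\Big(\frac1B+\frac1{\epsilon\kappa}\Big)\|h\|_*^2+\epsilon\lambda m(h)^2\Big].$$

The next statement, with $\gamma$ a small multiple of $1/(1+\kappa)$, shows that the order $1/\kappa$ cannot be improved.

**Proposition 4.** *Let $g\equiv1$, $h\in\mathscr H$ and $q_k=p_k(h)$, with $q_k=0$ for $k>M$. Suppose that $q_0=0$ and that, for some integer $\ell\le M$, the sums $\sum q_k$ and $\sum kq_k$ vanish over each segment $\{j\ell,\ldots,(j+1)\ell-1\}$. Put $\tau=\ell\delta$. Then for $0<\gamma\le1$*
$$J_g(h)\le(1+C\tau)\frac{M|q|^2}4,\qquad 
I_Q^-(h)\ge\frac{(1+\gamma)^2\,BM|q|^2/4}{1+C\big[\gamma^2(1+\kappa)+\gamma\sqrt\delta+\tau+B^{-1}+\lambda^{-1}\big]} .$$

**Remark 1.** If the types of all customers were seen, the information in a block would be of order $\lambda B\|h\|^2$ for a spline $h$. By Proposition 2, the queue length loses the factor $\lambda$ in all directions with $m(h)=0$.

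## 4 Equivalence with the Gaussian models

**Theorem 1.** *Assume* (A). *If $\lambda\delta/\sqrt d\to\infty$, then*
$$\Delta(\mathsf E_Q,\mathsf E_G)\to0\qquad\text{and}\qquad\Delta(\mathsf E_Q,\mathsf E_W)\to0 .$$

**Remark 2.**

(i) For any sequence of uniformly bounded losses, the minimax and Bayes risks in the queue differ by $o(1)$ from those in the white noise model. Thus asymptotic results on estimation, testing and confidence sets transfer with their exact constants.

(ii) If $\delta\ge T^{-1/(2\alpha+1)}$, the condition reads $\lambda\delta^{3/2}\to\infty$ and does not involve $T$. On finer grids it reads $\lambda\delta/T^{1/(4\alpha+2)}\to\infty$.

(iii) The theorem does not say that the laws are close. For fixed $\delta$ the skewness of $X_i$ is of order $\lambda^{-1/2}$, and the sample skewness detects it once $T/\lambda\to\infty$. The experiments are nevertheless equivalent.

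(iv) The Gaussian lower bound in Goldenshluger (2015, Theorem 4) is proved with oscillating covariance functions, which do not come from a queue. Theorem 1 transfers bounds proved within $\mathsf E_G$, and so does not apply to that one.

## 5 Failure of equivalence below the threshold

**Theorem 2.** *Assume* (A). *If $\lambda\to\infty$ and $\lambda\delta=O(\sqrt d)$, then*
$$\liminf\ \mathfrak d(\mathsf E_G,\mathsf E_Q)>0 .$$

Applying Theorem 2 to subsequences, we obtain the criterion stated in the Introduction: *under* (A) *and $\lambda\to\infty$,*
$$\Delta(\mathsf E_Q,\mathsf E_G)\to0\quad\Longleftrightarrow\quad\frac{\lambda\delta}{\min\{\delta^{-1/2},\,T^{1/(4\alpha+2)}\}}\to\infty .$$

**Remark 3.**

(i) The proof exhibits a decision problem whose Bayes risk is strictly smaller in the queue. Below the threshold, a lower bound proved in the Gaussian model can therefore be false for the queue.

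(ii) The mechanism is as follows. An increment $X_i-X_{i-1}$ is the difference of the numbers of arrivals and departures in a cell, and its square carries a little information on their sum. The relative gain is of order $1/\kappa$. With $d$ parameters, a relative gain of order $d^{-1/2}$ is already visible.

(iii) The condition on $\lambda$ is sharp, but we do not claim this for the smoothness requirement in (A). Unbounded service times are not covered.

## 6 Proofs

For a function $F$ of the Poisson version of (1), put $F_r(u_1,\ldots,u_r)=\mathrm E\,\nabla_{u_1}\cdots\nabla_{u_r}F(X)$. The Fock space identity (Last & Penrose 2011) states that, for square integrable $F$,
$$\operatorname{var}F(X)=\sum_{r\ge1}\frac{\|F_r\|^2}{r!}, \tag{3}$$
with norms in $L_2(\nu^{\otimes r})$. If the intensities are $\nu+t\dot\nu$ and $F$ has polynomial growth, then
$$\frac d{dt}\mathrm EF(X)=\mathrm E\,\mathcal LF(X),\qquad\mathcal L:=\sum_u\dot\nu(u)\nabla_u. \tag{4}$$
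We also use the elementary estimate
$$\delta\sum_{k=1}^M(1-\cos k\theta)\asymp\min\{1,M^2\theta^2\},\qquad|\theta|\le\pi. \tag{5}$$

### 6.1 Proof of Proposition 1

We need a dual form of Whitney's inequality for second differences. Let $Q=\{(x,y,z)\in\mathbb R_+^3:x+y+z\le1\}$ and $L_2^0=\{h\in L_2[0,1]:\int h=m(h)=0\}$.

**Lemma 1.** *There is a linear map $h\mapsto U_h$ from $L_2^0$ to $L_2(Q)$, bounded in both the $L_2$ and the $L_\infty$ norms, such that for all $\phi\in L_2[0,1]$*
$$\int_0^1\phi h=\int_QU_h(x,y,z)\big[\phi(x)+\phi(x+y+z)-\phi(x+y)-\phi(x+z)\big]\,dx\,dy\,dz .$$

**Proof.** For $U\in L_2(Q)$, write the right hand side as $\int\phi\,RU$. The operator $R$ is bounded in both norms. Put
$$S\psi(x,y,z)=16\cdot\mathbf 1\{y,z\le\tfrac14\}\big[\psi(x)\mathbf 1\{x\le\tfrac12\}+\psi(x+y+z)\mathbf 1\{x+y+z>\tfrac12\}\big].$$
Then $RS=\mathrm{Id}+R'$, where $R'$ is an integral operator with bounded kernel. Since $R'$ is compact, the range of $RS$ is closed and has finite codimension. Hence the range of $R$ is closed as well.

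A function orthogonal to the range of $R$ has vanishing second differences almost everywhere, and is therefore affine. Thus the range of $R$ is $L_2^0$.

Bounded functions are dense in $L_2(Q)$. So there are bounded $U_1,\ldots,U_J$ whose images under $R$ form a basis of $L_2^0$ modulo the range of $RS$. Every $h\in L_2^0$ can then be written as $h=\psi+R'\psi+\sum_j\beta_jRU_j$, where $\psi$ and $\beta$ are linear in $h$ and $\|\psi\|+|\beta|\le C\|h\|$. As $R'$ maps $L_2$ to $L_\infty$, this equation gives $\|\psi\|_\infty\le C\|h\|_\infty$. Take $U_h=S\psi+\sum_j\beta_jU_j$. ∎

$1^0$. *Construction.* Let $w$ be the piecewise linear function that equals $0$ outside $[1,B+W-1]$, equals $1$ on $[W-1,B+1]$, and is linear in between. Its translates by multiples of $B$ add up to $1$.

Let $e(x)=12x-6$, so that $\int e=0$ and $m(e)=1$. For $h\in\mathscr H$ put $h^\circ=h-m(h)e\in L_2^0$. Given $s$ and $(x,y,z)\in Q$, let $u_1,u_2,u_3,u_4$ be the types of the customers with arrival and departure epochs
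$$(s,s+x),\qquad(s-y,s+x+z),\qquad(s-y,s+x),\qquad(s,s+x+z).$$
With $\varepsilon_u$ denoting the unit mass at $u$, define
$$\dot\nu_h=\lambda m(h)\int_{\mathbb R}\!\int_0^1w(s)e(x)\,\varepsilon_{u_1}\,dx\,ds+\lambda\int_{\mathbb R}\!\int_Qw(s)U_{h^\circ}\,(\varepsilon_{u_1}+\varepsilon_{u_2}-\varepsilon_{u_3}-\varepsilon_{u_4})\,dx\,dy\,dz\,ds. \tag{6}$$
This measure is carried by $\mathcal T$. If $w$ is replaced by $1$, then Lemma 1 with $\phi=\Lambda_{j-i}$ shows that (6) gives mass $\kappa p_{j-i}(h)$ to $u=(i,j)$.

Let $w_u=w(i\delta)$, and let $n_u\in\{1,2\}$ be the number of translates of $\mathcal T$ that contain $u$. For $u\in\mathcal T$ set
$$\nu_g(u)=\kappa p_{j-i}(1)\Big[\Big(1-\frac b4\Big)w_u+\frac b{4n_u}\Big]+\dot\nu_{g-1}(u).$$
Statement (i) follows.

$2^0$. *Positivity.* The variables that contribute to a given $u$ in (6) fill a set of volume at most $C\delta^2$. On this set $|w(s)-w_u|\le2/(W-2)$. Hence
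$$|\dot\nu_h(u)-w_u\kappa p_{j-i}(h)|\le C\lambda\delta^2\|h\|_\infty/W$$
with an absolute constant $C$. Consequently
$$\nu_g(u)\ge w_u\kappa\Big[p_{j-i}(g)-\frac b4p_{j-i}(1)\Big]+\frac b8\kappa p_{j-i}(1)-\frac{CL\lambda\delta^2}W .$$
Since $\delta/2\le p_k(1)\le\delta$, the first term is non-negative and the second is at least $b\lambda\delta^2/16$. Taking $W$ large gives (ii).

$3^0$. *Exchange of departures.* We have $1_{u_1}+1_{u_2}=1_{u_3}+1_{u_4}$. Thus $(\mathrm{Id}+\nabla_{u_1})(\mathrm{Id}+\nabla_{u_2})=(\mathrm{Id}+\nabla_{u_3})(\mathrm{Id}+\nabla_{u_4})$, that is,
$$\nabla_{u_1}+\nabla_{u_2}-\nabla_{u_3}-\nabla_{u_4}=\nabla_{u_3}\nabla_{u_4}-\nabla_{u_1}\nabla_{u_2}.$$
Use this in the second integral of (6), and let $a_r^{(1)}$, $a_r^{(2)}$ be the contributions of $s\in(r-1,r]$ to the two integrals. The bound on $a_r^{(1)}$ is immediate.

Either pair, $(u_1,u_2)$ or $(u_3,u_4)$, determines the cells of $s$, $s+x$, $s-y$ and $s+x+z$. It therefore confines $(s,x,y,z)$ to a set of volume at most $\delta^4$. By the Cauchy–Schwarz inequality, $\sum_{u,v}a_r^{(2)}(u,v)^2\le4\lambda^2\delta^4\|U_{h^\circ}\|^2$. Together with (ii), this proves (iii). ∎

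### 6.2 Proof of Proposition 2

Write $\nu=\nu_g$, $m=m(h)$ and $a^{(i)}=\sum_ra_r^{(i)}$. The supports of the summands have bounded overlap, so
$$\sum_u\frac{a^{(1)}(u)^2}{\nu(u)}\le CB\lambda m^2,\qquad\sum_{u,v}\frac{a^{(2)}(u,v)^2}{\nu(u)\nu(v)}\le CB\|h\|^2. \tag{7}$$

$1^0$. *Poisson version.* Let $F$ be bounded. By (4), the $r$th derivative of $\mathrm EF$ is $\mathrm E\mathcal L^rF$. By Proposition 1(iii), this is a sum of $2^r$ terms. Each is the pairing of a tensor product of $r$ factors $a^{(1)}$ or $a^{(2)}$ with some $F_j$, $j\le2r$. By (3) and (7),
$$|\mathrm E\mathcal L^rF|\le(C\sqrt B\|h\|_*)^r\sqrt{(2r)!}\;(\mathrm EF^2)^{1/2}.$$
Since $(2r)!\le4^r(r!)^2$, the claim follows by duality. For $\mathsf B_Q^-$ we restrict $F$ to functions of the coordinates in $\mathcal I$.

$2^0$. *Gaussian version.* The mean and covariance of a block are $\mu=\sum\nu(u)1_u$ and $\Sigma=\sum\nu(u)1_u1_u^\top$. Put $z_u=\Sigma^{-1/2}1_u$, so that $\sum\nu(u)z_uz_u^\top=\mathrm{Id}$. Applying Proposition 1(iii) to the functions $x$ and $xx^\top$ at $x=0$, we get
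$$\xi:=\Sigma^{-1/2}\dot\mu=\sum_ua^{(1)}(u)z_u,\qquad\Xi:=\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}=\Xi'+\Xi'',$$
where
$$\Xi'=\sum_ua^{(1)}(u)z_uz_u^\top,\qquad\Xi''=\sum_{u,v}a^{(2)}(u,v)(z_uz_v^\top+z_vz_u^\top).$$
The matrix $\Xi'$ has operator norm at most $C|m|$ and rank at most $2BM$. With (7) this gives
$$|\xi|^2\le CB\lambda m^2,\qquad\|\Xi'\|_F^2\le CBMm^2,\qquad\|\Xi''\|_F^2\le CB\|h\|^2. \tag{8}$$
The contributions $\xi_r$, $\Xi_r$ of a single $r$ obey the same bounds with $B$ replaced by $1$.

In the coordinates $\Sigma^{-1/2}(x-\mu)$, formula (4) holds for smooth compactly supported $F$ with $\mathcal L=\sum\xi_i\partial_i+\frac12\sum\Xi_{ij}\partial_i\partial_j$. By the Hermite expansion, (3) holds with $F_r$ equal to the expected tensor of $r$th derivatives. In view of (8), the argument of $1^0$ applies again. ∎

### 6.3 Proof of Proposition 3

We keep the notation of Section 6.2. Let $A$ be the $n_B\times n_B$ tridiagonal matrix with $2+\delta^2$ on the diagonal and $-1$ next to it.

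**Lemma 2.** *One has $cA\le\kappa\Sigma^{-1}\le CA$ and $|z_u|^2\le C/\kappa$. If the supports of $x,y\in\mathbb R^{n_B}$ are more than $rM$ apart, then*
$$|x^\top\Sigma^{-1}y|\le e^{-cr}\,|\Sigma^{-1/2}x|\,|\Sigma^{-1/2}y| .$$

**Proof.** For $\beta\in\mathbb R^{n_B}$ put $s_j=\sum_{l<j}\beta_l$, $1\le j\le n_B+1$. Then
$$\beta^\top\Sigma\beta\asymp\lambda\delta^2\sum_{(i,j)\in\mathcal T}(s_j-s_i)^2 .$$
Extend $s$ to $\mathbb Z$ by reflection in $\frac12$ and $n_B+\frac32$. The folding map does not increase distances and is two-to-one on a period. Hence the last sum is comparable to $\sum_i\sum_{k=1}^M(s_{i+k}-s_i)^2$, where $i$ runs over a period.

The differences of the extended sequence form the odd periodic extension of $\beta$. So the new quadratic form is diagonal in the basis $(\sin l\theta)_l$, $\theta=\pi j/(n_B+1)$. By (5), its eigenvalues are comparable to
$$\sum_{k=1}^M\frac{1-\cos k\theta}{1-\cos\theta}\asymp\frac M{\theta^2+\delta^2}.$$
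The same basis diagonalizes $A$, with eigenvalues comparable to $\theta^2+\delta^2$. This proves the first claim. The second follows from $1_u^\top A1_u\le3$.

For the third we argue as in Demko, Moss & Smith (1984). With $A'=cA/\kappa$,
$$\Sigma^{-1}=\sum_{j=0}^{r-1}A'(\mathrm{Id}-\Sigma A')^j+\Sigma^{-1/2}\big(\mathrm{Id}-\Sigma^{1/2}A'\Sigma^{1/2}\big)^r\Sigma^{-1/2}.$$
The sum has bandwidth at most $rM$, because $\Sigma$ has bandwidth at most $M-1$. By the first claim, the matrix raised to the power $r$ has norm at most $1-c/C$. ∎

The next lemma says that a nearly additive function of intervals is close to an additive one. The averaging in its proof is familiar from the theory of coboundary expansion; cf. Linial & Meshulam (2006).

**Lemma 3.** *Let $\phi:\mathcal T\to\mathbb R$ satisfy $\phi(i,i)=0$, and put $\partial\phi(i,k,j)=\phi(i,k)+\phi(k,j)-\phi(i,j)$. There is a sequence $(s_i)$ such that*
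$$\sum_{(i,j)\in\mathcal T}\big[\phi(i,j)-(s_j-s_i)\big]^2\le C\delta\sum_{(i,j)\in\mathcal T}\ \sum_{i<k<j}\partial\phi(i,k,j)^2 .$$

**Proof.** Extend $\phi$ antisymmetrically, so that $\partial\phi$ is alternating. Divide the cells into consecutive groups whose sizes alternate between $[M/2]$ and $M-[M/2]$. Let $k_1,k_2,\ldots$ be independent, with $k_r$ uniform on the $r$th group. For $i$ in the $r$th group put
$$s_i=\mathrm E\big[\phi(k_1,k_2)+\cdots+\phi(k_{r-1},k_r)+\phi(k_r,i)\big].$$
If $(i,j)\in\mathcal T$, then $j$ lies in group $r$, $r+1$ or $r+2$. In these three cases $s_j-s_i-\phi(i,j)$ is the expectation of, respectively,
$$\partial\phi(i,k_r,j),\qquad\partial\phi(i,k_r,k_{r+1})+\partial\phi(i,k_{r+1},j),$$
$$\partial\phi(i,k_r,k_{r+1})+\partial\phi(i,k_{r+1},j)+\partial\phi(k_{r+1},k_{r+2},j).$$
All these triples have diameter at most $M$. Square, apply Jensen's inequality and sum over $(i,j)$. A triple with one random vertex receives weight $O(\delta)$. A triple with two random vertices receives weight $O(\delta^2)$ from each of $O(M)$ pairs. ∎

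$1^0$. *Proof of* (i). Let $P_\partial$ be the orthogonal projection onto $\{\Sigma^{-1/2}x:x=0\text{ on }\mathcal I\}$, and let $P_{\mathcal I}=\mathrm{Id}-P_\partial$. Observing the coordinates in $\mathcal I$ is the same as observing $P_{\mathcal I}\Sigma^{-1/2}X$. Thus, with $\xi^-=P_{\mathcal I}\xi$ and $\Xi^-=P_{\mathcal I}\Xi P_{\mathcal I}$,
$$I_G^+=|\xi|^2+\tfrac12\|\Xi\|_F^2,\qquad I_G^-=|\xi^-|^2+\tfrac12\|\Xi^-\|_F^2,\qquad I_G^+-I_G^-\le|P_\partial\xi|^2+\|P_\partial\Xi\|_F^2 .$$
The vector $\xi_r$ and the columns of $\Xi_r$ have the form $\Sigma^{-1/2}y$, with $y$ supported in $((r-2)M,(r+1)M]$. By Lemma 2 and the sentence following (8),
$$|P_\partial\xi_r|+\|P_\partial\Xi_r\|_F\le Ce^{-c\min\{r,\,B+W-r\}}\|h\|_* .$$
Summation over $r$ gives $I_G^+-I_G^-\le C\|h\|_*^2$.

The increments $Y_l=X_l-X_{l-1}$ of the stationary sequence have mean zero and satisfy
$$\mathrm EY_l^2=2\kappa(1-p_0(g)),\qquad\mathrm EY_lY_{l+k}=-\kappa p_k(g),\quad k\ge1. \tag{9}$$
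Hence $s(\theta):=\sum_k\operatorname{cov}(X_0,X_k)e^{ik\theta}$ equals $\kappa f_g(\theta/\delta)/(1-\cos\theta)$. This is a strictly positive trigonometric polynomial with $s(0)=\lambda v(g)/\delta$.

For such a Gaussian sequence, the Fisher information per observation converges as $n\to\infty$ to
$$\frac{(\lambda m)^2}{s(0)}+\frac1{4\pi}\int_{-\pi}^\pi(\dot s/s)^2\,d\theta=\delta J_g(h);$$
see Grenander & Szegő (1958) and Davies (1973). Let $T\to\infty$ in (2) with everything else fixed. This gives $I_G^-\le BJ_g(h)\le I_G^+$.

$2^0$. *Upper bound on $I_Q^+$.* Let $F$ be bounded, and let $P$ be the orthogonal projection in $L_2(\nu)$ onto the additive functions $u\mapsto\beta^\top1_u$. For $i<k<j$ we have $1_{(i,j)}=1_{(i,k)}+1_{(k,j)}$, and therefore
$$F_1(i,j)-F_1(i,k)-F_1(k,j)=F_2\big((i,k),(k,j)\big).$$
By Lemma 3 and $\nu\asymp\lambda\delta^2$,
$$\|F_1-PF_1\|^2\le C\lambda\delta^3(\lambda\delta^2)^{-2}\|F_2\|^2=C\kappa^{-1}\|F_2\|^2 .$$
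Apply this to $\nabla_vF$, sum over $v$ with weights $\nu(v)$, and use the symmetry of $F_2$. The result is
$$\|F_2-(P\otimes P)F_2\|^2\le C\kappa^{-1}\|F_3\|^2 .$$

We can write $PF_1(u)=\beta^\top z_u$ and $(P\otimes P)F_2(u,v)=z_u^\top\Gamma z_v$, where $\Gamma$ is symmetric, $|\beta|\le\|F_1\|$ and $\|\Gamma\|_F\le\|F_2\|$. These projections contribute $\beta^\top\xi+\frac12\operatorname{tr}(\Gamma\Xi'')$ to $\mathrm E\mathcal LF=\sum a^{(1)}F_1+\sum a^{(2)}F_2$. We bound the remainders by (7), and use (8) and $\lambda/\kappa=M$, to get
$$|\mathrm E\mathcal LF|\le|\xi|\,\|F_1\|+\big(\tfrac12\|\Xi\|_F+C\sqrt{BM}\,|m|\big)\|F_2\|+C\sqrt{B/\kappa}\,\|h\|\,\|F_3\| .$$
Since $I_Q^+=\sup_F(\mathrm E\mathcal LF)^2/\operatorname{var}F$, identity (3) and the Cauchy–Schwarz inequality yield
$$I_Q^+\le I_G^++CB\,\mathcal R,\qquad\mathcal R:=\sqrt M\,|m|\,\|h\|+Mm^2+\kappa^{-1}\|h\|^2 .$$

$3^0$. *Lower bound on $I_Q^-$.* Take the Gaussian score
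$$F=(\xi^-)^\top\tilde X+\tfrac12\big(\tilde X^\top\Xi^-\tilde X-\operatorname{tr}\Xi^-\big),\qquad\tilde X=\Sigma^{-1/2}(X-\mu),$$
as a statistic in $\mathsf B_Q^-$. Its expectation depends on two moments only, so the derivative of the expectation is $I_G^-$. Its kernels are $F_1(u)=(\xi^-)^\top z_u+\frac12z_u^\top\Xi^-z_u$ and $F_2(u,v)=z_u^\top\Xi^-z_v$. By Lemma 2,
$$\sum_u\nu(u)(z_u^\top\Xi^-z_u)^2\le\max_u|z_u|^2\,\|\Xi^-\|_F^2\le C\kappa^{-1}\|\Xi\|_F^2 .$$
For $\kappa\ge1$, (3) and (8) now give $\operatorname{var}F\le I_G^-+CB\mathcal R$. By the Cramér–Rao inequality,
$$I_Q^-\ge2I_G^--\operatorname{var}F\ge I_G^--CB\mathcal R .$$
Finally, $I_Q^-\le I_Q^+$ and $\mathcal R\le\epsilon\lambda m^2+C(\epsilon\kappa)^{-1}\|h\|_*^2$. Combined with (i) and $2^0$, this proves (ii). ∎

### 6.4 Proof of Proposition 4

Here $p_0=p_M=\delta/2$, and $p_k=\delta$ otherwise. Put $\hat q(\theta)=\sum q_ke^{ik\theta}$ and $\hat p(\theta)=\sum_{k\ge1}p_ke^{ik\theta}$.

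$1^0$. *The Gaussian information.* The first and second iterated partial sums of $q$ vanish at the end of each segment. So their Euclidean norms are at most $\ell|q|$ and $\ell^2|q|$. By Parseval's identity on $[-\pi,\pi]$, and by summing a geometric series,
$$\big\|\hat q/(M\theta)^j\big\|\le\tau^j\|\hat q\|\quad(j=1,2),\qquad|\hat p(\theta)|\le C/(M|\theta|). \tag{10}$$
By (5) and (10), the function $f=f_g(\theta/\delta)=1-p_0-\operatorname{Re}\hat p$ satisfies
$$|1/f-1|\le C\big[(M|\theta|)^{-1}+(M\theta)^{-2}\big].$$
Since $m(h)=0$, we have $J_g(h)=\frac M{4\pi}\|\operatorname{Re}\hat q/f\|^2$. Also $\|\operatorname{Re}\hat q\|^2=\pi|q|^2$. The first claim follows from (10).

$2^0$. *A cubic statistic.* We use the stationary representation (1), in which $\nu(u)\le\kappa\delta$. A customer of type $u=(i,j)$ adds $y_u=e_i-e_j$ to the increment sequence $Y$, where the $e_i$ are the unit vectors.

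Let $\Gamma_{ij}=q_{j-i}$ for $WM<i\le(B-1)M$ and $j>i$, and let $\Gamma_{ij}=0$ otherwise. Then $\|\Gamma\|_F^2=n_0|q|^2$, where $n_0=(B-W-1)M$. Put
$$R(y)=-\sum_{i,j}\Gamma_{ij}(y_i+\gamma y_i^2)\,y_j .$$
The map $F\mapsto\mathrm EF(Y+\cdot)$ preserves the leading part of a polynomial, so it is invertible on cubic polynomials in the variables of $R$. Choose $F$ with $\mathrm EF(Y+y)=R(y)$. The statistic $F(Y)$ is observed in $\mathsf B_Q^-$, and its kernels $F_r$ are the iterated differences of $R$ at zero.

First, $F_1(i,j)=R(y_u)=(1+\gamma)\Gamma_{ij}$. Hence
$$\frac d{dt}\mathrm EF=(1+\gamma)\kappa\|\Gamma\|_F^2,\qquad\|F_1\|^2\le4\lambda^{-1}\kappa^2\|\Gamma\|_F^2. \tag{11}$$

Next, $F_3(u,v,u')$ is $-2\gamma$ times a sum of three forms such as $\sum\Gamma_{ij}y_u(i)y_v(i)y_{u'}(j)$. By (9), the map $\beta\mapsto(\beta^\top y_u)_u$ from $\ell_2$ to $L_2(\nu)$ has squared norm at most $4\kappa$. Thus
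$$\|F_3\|^2\le C\gamma^2\kappa^3\|\Gamma\|_F^2. \tag{12}$$

Finally,
$$F_2(u,v)=-\phi(u,v)-\phi(v,u)+2\gamma[\chi(u,v)+\chi(v,u)].$$
Here, for $u=(i,j)$ with $i<j$,
$$\phi(u,v)=\tilde y_u^\top\Gamma y_v,\qquad\tilde y_u=(1+\gamma)e_i-(1-\gamma)e_j,\qquad\chi(u,v)=\Gamma_{ij}\,y_v(i),$$
and types with $i=j$ contribute nothing. We have $\|\chi\|^2\le2\delta\kappa^2\|\Gamma\|_F^2$.

$3^0$. *The main term.* Let $S_0$, $S_1$, $S_2$ be the sums of $y_uy_u^\top$, $y_u\tilde y_u^\top$, $\tilde y_u\tilde y_u^\top$ with weights $\nu(u)$. Then
$$\tfrac12\|\phi(u,v)+\phi(v,u)\|^2=\operatorname{tr}(\Gamma^\top S_2\Gamma S_0)+\operatorname{tr}(\Gamma S_1\Gamma S_1). \tag{13}$$
With $\Omega_{ij}=p_{j-i}\mathbf 1\{j>i\}$, so that $\|\Omega\|_{\rm op}\le1$, we have
$$\begin{aligned}
S_0&=\kappa\big[2(1-p_0)\mathrm{Id}-\Omega-\Omega^\top\big],\\
S_1&=\kappa\big[2(1-p_0)\mathrm{Id}-(1-\gamma)\Omega-(1+\gamma)\Omega^\top\big],\\
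S_2&=\kappa\big[2(1+\gamma^2)(1-p_0)\mathrm{Id}-(1-\gamma^2)(\Omega+\Omega^\top)\big].
\end{aligned}$$
The non-zero rows of $\Gamma$ are translates of $q$, so (10) gives $\|\Gamma\Omega\|_F+\|\Gamma\Omega^\top\|_F\le C\tau\|\Gamma\|_F$. Since $\Gamma$ is strictly triangular, $\operatorname{tr}\Gamma^2=0$. Moreover, again by (10),
$$|\operatorname{tr}(\Gamma^\top\Omega\Gamma)|=\Big|\sum_{k=1}^M(n_0-k)p_k\sum_lq_lq_{l+k}\Big|\le(C\tau n_0+M)|q|^2 .$$
Hence (13) is at most $4\kappa^2\|\Gamma\|_F^2\,[1+\gamma^2+C(\tau+B^{-1})]$. Substituting this, (11), (12) and the bound on $\chi$ in (3), we obtain
$$\operatorname{var}F\le4\kappa^2\|\Gamma\|_F^2\Big\{1+C\big[\gamma^2(1+\kappa)+\gamma\sqrt\delta+\tau+B^{-1}+\lambda^{-1}\big]\Big\}.$$
The second claim follows from (11) and the Cramér–Rao inequality. ∎

### 6.5 Proof of Theorem 1

#### 6.5.1 Auxiliary results

For a non-negative quadratic form $I$, let $\mathsf N(I)$ be the Gaussian shift experiment $\mathcal N(I^{1/2}\eta,\mathrm{Id})$, with $\eta$ in a given set. Suppose that $I'\le(1+\varepsilon)I+I''$ as forms, with $I''\geq0$. Then $\mathsf N(I')\preceq\mathsf N((1+\varepsilon)I)\otimes\mathsf N(I'')$. Comparing the means of this product with those of $\mathsf N(I)\otimes\mathsf N(0)$, we get
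$$\mathfrak d\big(\mathsf N(I),\mathsf N(I')\big)\le\sup_\eta\Big[\varepsilon\sqrt{I(\eta)}+\sqrt{I''(\eta)}\Big]. \tag{14}$$

We use the following theorem of Bonis (2020, Theorem 1). Let $V_1,\ldots,V_N$ be i.i.d. centered vectors in $\mathbb R^D$ with identity covariance and finite fourth moments. Then the quadratic Wasserstein distance between $N^{-1/2}\sum V_j$ and $\mathcal N(0,\mathrm{Id})$ is at most
$$14\,D^{1/4}\big\|\mathrm E\,V_1V_1^\top|V_1|^2\big\|_F^{1/2}\,N^{-1/2}.$$
If $\mathrm E(e^\top V_1)^4\le C$ for all unit vectors $e$, this bound is $O(D/\sqrt N)$.

The next lemma is a version, in growing dimension, of Le Cam's approximation by exponential families.

**Lemma 4.** *Let $P_\theta$, $\theta\in\mathbb R^D$, $|\theta|\le c_0$, have densities $L_\theta$ with respect to $P_0$. Let $S$ be a centered random vector with $I:=\mathrm E_0SS^\top\ge c_0\mathrm{Id}$. Suppose that for every unit vector $e$ the variable*
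$$R_e:=\sup_{0<|t|\le c_0}t^{-2}\,|L_{te}-1-te^\top S|$$
*satisfies $\mathrm E_0R_e^2\le C_0$. If $r\ge1$ and $(D+r^2)r/\sqrt N\to0$, then the Le Cam distance between $(P_{\eta/\sqrt N}^{\otimes N}:|\eta|\le r)$ and $\mathsf N(I)$ tends to zero. The convergence is uniform for given $c_0$ and $C_0$.*

**Proof.** In this proof constants depend on $c_0$ and $C_0$.

$1^0$. *Fourth moments.* If $|e^\top S|\ge2/c_0$, take $t=-2/(e^\top S)$. Then $0\le L_{te}\le-1+4R_e/(e^\top S)^2$. So in all cases $(e^\top S)^2\le4R_e+4/c_0^2$, and $\mathrm E_0(e^\top S)^4\le C$.

$2^0$. *An exponential family.* Put $\varrho=r/\sqrt N$ and $\tilde S=S\,\mathbf 1\{|S|\le1/\varrho\}$. Then
$$\mathrm E_0[e^\top(S-\tilde S)]^2\le\varrho^2\,\mathrm E_0(e^\top S)^2|S|^2\le CD\varrho^2. \tag{15}$$
For $|\theta|\le\varrho$ let $Q_\theta$ have density $\exp\{\theta^\top\tilde S-\Psi(\theta)\}$ with respect to $P_0$. Since $|\theta^\top\tilde S|\le1$,
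$$\mathrm E_0\big(\sqrt{L_\theta}-e^{\theta^\top\tilde S/2}\big)^2\le C\,\mathrm E_0\big(L_\theta-e^{\theta^\top\tilde S}\big)^2\le CD\varrho^4 .$$
Normalizing $e^{\theta^\top\tilde S/2}$ at most doubles its distance from the unit vector $\sqrt{L_\theta}$. So the squared Hellinger distance between $P_\theta^{\otimes N}$ and $Q_\theta^{\otimes N}$ is at most $CDr^4/N\to0$. We may therefore work with the family $Q_{\eta/\sqrt N}^{\otimes N}$, for which
$$U=N^{-1/2}\sum_{j=1}^N\big[\tilde S_j-\Psi'(0)\big]$$
is sufficient.

$3^0$. *Normal approximation.* The densities of the $Q_\theta$ are uniformly bounded. Hence $e^\top\tilde S$ has bounded fourth moments under $Q_\theta$, and the third directional derivatives of $\Psi$ are bounded. With (15) this gives
$$\|\Psi''(\theta)-I\|_{\rm op}\le C(\varrho+D\varrho^2)\le C\varrho .$$
Thus the covariance of $U$ is within $C\varrho$ of $I$ in operator norm, and its mean is within $Cr\varrho$ of $I\eta$.

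Let $\zeta\sim\mathcal N(0,\mathrm{Id})$ be independent of $U$. The total variation distance between $x+\sigma\zeta$ and $x'+\sigma\zeta$ is at most $|x-x'|/\sigma$. By Bonis' theorem, the law of $U+\sigma\zeta$ is within
$$CD/(\sigma\sqrt N)+C(r+\sqrt D)\varrho$$
of $\mathcal N(I\eta,I+\sigma^2\mathrm{Id})$ in total variation.

$4^0$. *The cost of the noise.* Change the law of $\zeta$ to $\mathcal N(\sigma\eta,\mathrm{Id})$. This changes the law of $(U,\zeta)$ by at most $\sigma r/2$ in total variation. The likelihood ratio becomes proportional to $\exp\{\eta^\top(U+\sigma\zeta)\}$, so that $U+\sigma\zeta$ becomes sufficient. Hence the experiments of observing $U$ and of observing $U+\sigma\zeta$ are within $\sigma r$ of each other.

The same argument applies to $\mathcal N(I\eta,I)$ and $\mathcal N(I\eta,I+\sigma^2\mathrm{Id})$. It remains to choose $\sigma$ such that $\sigma r\to0$ and $D/(\sigma\sqrt N)\to0$. ∎

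Lemma 4 applies to the block experiments as follows. Let $g\in\mathscr C$, and let $V\subset\mathscr H$ be a finite dimensional space on which
$$\|h\|_\infty^2\le CB\|h\|_*^2\qquad\text{and}\qquad I(h)\ge cB\|h\|_*^2. \tag{16}$$
Take coordinates $\theta$ on $V$ with $|\theta|^2=B\|h\|_*^2$. By Proposition 1(ii), for small $c_0$ the intensities change by at most a half of their values when $|\theta|\le c_0$. Along each line the density is then the sum of its Taylor series. Proposition 2 gives $(\mathrm E_0R_e^2)^{1/2}\le\sum_{r\ge2}c_0^{r-2}C^r$, which is bounded for small $c_0$.

We also record some properties of $f_g$. By (5), $f_g(\omega)\asymp\min\{1,\omega^2\}$ on $[0,\pi/\delta]$ for $g\in\mathscr C$. For $h\in\mathscr H$,
$$|f_h(\omega)|\le2\min\{1,\omega^2\}\|h\|,\qquad\int_0^{\pi/\delta}f_h^2\asymp M\sum_kp_k(h)^2 .$$
The Gram matrix of the $\Lambda_k$ is diagonally dominant, so the last quantity is comparable to $\|h\|^2$ when $h$ is a spline. Therefore, for splines $g,g'\in\mathscr C$ and $h\in\mathscr H$, and for $\kappa\ge1$,
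$$\|f_h/f_g\|_\infty+\|f_h/f_g\|\le C\|h\|,\qquad J_g(h)\asymp\|h\|_*^2,\qquad\|\log f_g-\log f_{g'}\|\asymp\|g-g'\|. \tag{17}$$

#### 6.5.2 Proof of Theorem 1

Put $\ell_0=\lceil T^{1/(2\alpha+1)}\rceil$, $\ell_1=\lceil T^{1/(2\alpha)}\log T\rceil$ and $D=\min\{M,\ell_1\}\ge d$. Condition (A) implies $D^3d=o(T)$. Indeed, $D^3d\le M^4$, and for $\alpha\ge2$ also $D^3d\le CT^{19/20}\log^3T$. Let $K\to\infty$ so slowly that
$$K^4D^3d/T\to0,\qquad K^{5/2}\sqrt d/\kappa\to0, \tag{18}$$
and take $B=\lceil KD\rceil$.

$1^0$. *Reduction to finite dimension.* Let $\Pi$ be the orthogonal projection onto splines. It preserves all the $p_k$, and diagonal dominance gives $\|\Pi g\|_\infty\le3\|g\|_\infty$.

Let $\mathscr P_\ell$ be the space of piecewise polynomials of degree at most $\lceil\alpha\rceil$ on $\ell$ equal intervals. Every $\phi\in\mathscr P_\ell$ satisfies $\|\phi\|_\infty^2\le C\ell\|\phi\|^2$. For $\ell\le M$, its interpolating spline is within $C\sqrt{\ell\delta}\,\|\phi\|$ of it in $L_2$; to see this, treat separately the cells that meet a breakpoint. So $\|\Pi\phi\|\ge\|\phi\|/2$ if $\ell\le c_1M$, for a small constant $c_1$.

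For such $\ell$ put $V_\ell=\Pi\mathscr P_\ell$, and obtain $g_\ell$ by projecting $g$ first onto $\mathscr P_\ell$ and then onto splines. For $\ell>c_1M$ let $V_\ell$ be the space of all splines, and put $g_\ell=\Pi g$. In both cases
$$\dim V_\ell\le C\min\{\ell,M\},\qquad\|h\|_\infty^2\le C\min\{\ell,M\}\|h\|^2\quad(h\in V_\ell).$$
For $g\in\mathscr G$, the function $g_\ell$ has the same integral and the same mean as $g$, and $\|g_\ell-\Pi g\|_\infty\le C\ell^{-\alpha}$. In particular, for large $T$, we have $g_{\ell_0},g_{\ell_1},\Pi g\in\mathscr C$ and
$$\|g_{\ell_1}-g_{\ell_0}\|^2\le Cd/T. \tag{19}$$

Consider the segment from $\Pi g$ to $g_{\ell_1}$. By (2) and Proposition 2, the Fisher information of $\mathsf E_Q$ and of $\mathsf E_G$ along it is at most $CT\ell_1^{-2\alpha}\to0$. So the laws under $g$ and under $g_{\ell_1}$ are uniformly close in Hellinger distance. The same holds in $\mathsf E_W$, by (17) and because $v(g_{\ell_1})/v(g)\to1$. We may thus replace $\mathscr G$ by $\Theta=\{g_{\ell_1}:g\in\mathscr G\}$.

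$2^0$. *Local equivalence.* We call each of the following five experiments a *half*:
$$(\mathsf B_Q^-)^{\otimes N},\qquad(\mathsf B_G^-)^{\otimes N},\qquad(\mathsf B_Q^+)^{\otimes(N+2)},\qquad(\mathsf B_G^+)^{\otimes(N+2)},$$
and $\mathsf E_W$ with $T/2$ in place of $T$. Fix $g_0\in\Theta$, and restrict the parameter to those $g_0+h\in\Theta$ for which $h$ belongs to
$$\mathscr H_K=\big\{h\in V_{\ell_1}\cap\mathscr H:\ T\|h\|^2/d+\lambda Tm(h)^2\le K\big\}.$$
On this set $T\|h\|_*^2\le CKd$. We claim that every half is then within $o(1)$ of $\mathsf N(I_0)$, where $I_0=TJ_{g_0}/2$, uniformly in $g_0$.

For the block experiments, use Proposition 3(ii) with $\epsilon=K^{-2}$. The total information $I$ of a half satisfies
$$|I(h)-I_0(h)|\le CT\big[\varepsilon\|h\|_*^2+K^{-2}\lambda m(h)^2\big],\qquad\varepsilon=\frac1B+\frac BT+\frac{K^2}\kappa .$$
Together with (17) and $B\ge D$, this verifies (16) on $V_{\ell_1}\cap\mathscr H$. Lemma 4 applies with dimension at most $CD$ and $r^2=CKd$, because $N\asymp T/(KD)$ and (18) holds. So the half is within $o(1)$ of $\mathsf N(I)$. By (14), (17) and (18),
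$$\Delta\big(\mathsf N(I),\mathsf N(I_0)\big)\le C\big(\varepsilon\sqrt{Kd}+K^{-1/2}\big)\to0 .$$

For the white noise half, (17) gives
$$T\,\big\|\log f_{g_0+h}-\log f_{g_0}-f_h/f_{g_0}\big\|^2\le CT\|h\|^4\le C(Kd)^2/T\to0,$$
and $v(g_0+h)/v(g_0)\to1$. Linearizing the drift and freezing the variance of $Z_0$ therefore costs $o(1)$ in total variation. The resulting experiment is $\mathsf N(I_0)$. The claim is proved.

$3^0$. *Preliminary estimators.* We show that in each half there are estimators $\tilde g$ and $\tilde m$ such that
$$T\|\tilde g-g\|^2/d+\lambda T(\tilde m-m(g))^2 \tag{20}$$
is bounded in probability, uniformly over $g\in\Theta$.

In the block experiments we use only the coordinates in $\mathcal I$. Let $\tilde m$ be their average divided by $\lambda$. The covariances of $X$ are at most $\lambda$ and vanish at lags $\geq M$, so $\operatorname{var}\tilde m\le C/(\lambda T)$.

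Formula (9) gives unbiased estimators $\tilde p_k$ of $p_k(g)$, $0\le k\le M$. Here we average over the blocks and over all $l$ with $l-1,\,l+M\in\mathcal I$, so that the number of terms is comparable to $n$. For symmetric $\Gamma$, identity (3) gives $\operatorname{var}(Y^\top\Gamma Y)\le C(\kappa^2+\kappa)\|\Gamma\|_F^2$, and the same bound holds in the Gaussian version. Hence $\operatorname{var}\sum_k\beta_k\tilde p_k\le C|\beta|^2/n$ for all $\beta$.

The spline with $p_k=\tilde p_k$ is thus unbiased for $g$, and its inner product with any spline of unit norm has variance at most $C/T$. Let $\tilde g$ be its projection onto $V_{\ell_0}$. By (19), $\mathrm E\|\tilde g-g\|^2\le Cd/T$.

In the white noise model take $\tilde m=Z_0$. Let $\tilde g$ maximize the likelihood of $Z(\cdot)$ over a maximal $\sqrt{d/T}$-separated subset of $\{g_{\ell_0}:g\in\mathscr G\}$. By (19), some point of this net lies within $C\sqrt{d/T}$ of the true parameter. At most $(Cj)^{Cd}$ points of the net lie within $(j+1)\sqrt{d/T}$ of the true parameter. By (17), for large $j$, a point at distance at least $j\sqrt{d/T}$ has larger likelihood than the nearby point with probability at most $e^{-cj^2d}$. Summation over $j$ shows that (20) is bounded in probability.

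Fix a finite $1$-net of $\Theta$ for the norm $(T\|h\|^2/d+\lambda Tm(h)^2)^{1/2}$. Let $\hat g$ minimize (20) as a function of $g$ over this net. Then $\mathrm P_g\{g-\hat g\notin\mathscr H_K\}\to0$ uniformly over $\Theta$.

$4^0$. *Globalization.* Let $\mathsf A$ and $\mathsf A'$ be two halves. In $\mathsf A\otimes\mathsf A$, compute $\hat g$ from the first factor. To the second factor apply the kernel from $\mathsf A$ to $\mathsf A'$ given by $2^0$ with $g_0=\hat g$. By independence and $3^0$, this yields $\mathsf A\otimes\mathsf A'$ up to $o(1)$. Now compute $\hat g$ from the factor $\mathsf A'$ and transform the first factor in the same way. By symmetry,
$$\Delta(\mathsf A\otimes\mathsf A,\ \mathsf A'\otimes\mathsf A')\to0 .$$
So all four brackets in (2) are asymptotically equivalent, and hence so are $\mathsf E_Q$ and $\mathsf E_G$. They are also equivalent to two independent white noise halves.

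The average of the two white noise halves is $\mathsf E_W$. Their difference is independent of the average. Its law involves $g$ only through the variance $4v(g)/(\lambda T)$ of one scalar component. It can therefore be simulated up to $o(1)$ in total variation by using $v(\hat g)$, with $\hat g$ computed from the average. This completes the proof. ∎

### 6.6 Proof of Theorem 2

Here constants may also depend on the bound on $\kappa/\sqrt d$. Since $\lambda=\kappa M\le CM^{3/2}$ and $\lambda\to\infty$, we have $\delta\to0$ and $d\to\infty$. Take $B=\lceil d\rceil$. Condition (A) gives $d^4=o(T)$.

$1^0$. *The submodel.* Fix a non-zero smooth function $\psi$, supported in $[\frac14,\frac34]$, with $\int\psi=m(\psi)=0$. Let $\ell=\lceil C_1M/d\rceil$, $\tau=\ell\delta\asymp1/d$ and $d'=[1/\tau]$. Put
$$\psi_j(x)=A_\ell\,\tau^{-1/2}\psi(x/\tau-j),\qquad j=0,\ldots,d'-1 .$$
If the constant $C_1$ is large, then $p_k(\psi_j)=0$ unless $j\ell<k<(j+1)\ell$. The quantity $A_\ell^{-2}M\sum_kp_k(\psi_j)^2$ depends on $\ell$ only, and it tends to $\|\psi\|^2$ as $\ell\to\infty$. So we can choose $A_\ell\asymp1$ such that $M\sum_kp_k(\psi_j)^2=1$.

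Every $h_\theta=\sum_j\theta_j\psi_j$ satisfies the assumptions of Proposition 4, and
$$M|q|^2=|\theta|^2,\qquad\|h_\theta\|_*\asymp|\theta|,\qquad\|h_\theta\|_\infty^2\le Cd|\theta|^2 .$$
Let $\theta\in\{\pm aT^{-1/2}\}^{d'}$. The Hölder norm of $h_\theta$ is then at most $CaT^{-1/2}d^{\alpha+1/2}\le Ca$. Thus $1+h_\theta\in\mathscr G$ for a small fixed $a>0$. It suffices to bound the deficiency on this hypercube.

$2^0$. *Comparison of informations.* Take $\gamma=c_2/(1+\kappa)$, with $c_2$ so small that the term $C\gamma^2(1+\kappa)$ in Proposition 4 is at most $\gamma/2$. Then $\gamma\ge c/\sqrt d$. Since $(1+\kappa)/\lambda=\lambda^{-1}+\delta\to0$, each of $\gamma\sqrt\delta$, $\tau$, $1/B$, $1/\lambda$ and $B/T$ is $o(\gamma)$. By Propositions 4 and 3(i), eventually, for all $\theta\in\mathbb R^{d'}$,
$$2N\,I_Q^-(h_\theta)\ge\Big(1+\frac{2\gamma}3\Big)\frac{T|\theta|^2}4,\qquad2(N+2)\,I_G^+(h_\theta)\le\Big(1+\frac\gamma3\Big)\frac{T|\theta|^2}4 .$$
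Also $I_G^+(h_\theta)\ge BJ_1(h_\theta)\ge cB|\theta|^2$, because $f_1\le2$. So (16) holds in both cases. Lemma 4 applies with dimension $d'$ and $r^2\asymp d$, since $d^4=o(T)$.

For $i=1,2$ let $\mathsf N_i$ be the Gaussian shift on the hypercube with information $(1+i\gamma/3)T|\theta|^2/4$. By (2) and Lemma 4, $\mathfrak d(\mathsf N_1,\mathsf E_G)\to0$ and $\mathfrak d(\mathsf E_Q,\mathsf N_2)\to0$. The triangle inequality gives
$$\mathfrak d(\mathsf E_G,\mathsf E_Q)\ge\mathfrak d(\mathsf N_1,\mathsf N_2)-o(1).$$

$3^0$. *The decision problem.* Put the uniform prior on the hypercube, and consider guessing the signs of the $\theta_j$. In $\mathsf N_i$ the signs are independent under the posterior. Hence the coordinatewise Bayes rule makes the number of errors stochastically smallest. This number is binomial with parameters $d'$ and
$$\pi_i=\Phi\Big(-\frac a2\sqrt{1+i\gamma/3}\Big),$$
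where $\Phi$ is the standard normal distribution function. The $\pi_i$ are bounded away from $0$ and $1$, and $\pi_1-\pi_2\ge c\gamma\ge c/\sqrt{d'}$.

Let the loss be $1$ if more than $d'\pi_1$ signs are wrong, and $0$ otherwise. By the central limit theorem, the Bayes risk tends to $\frac12$ in $\mathsf N_1$, while its upper limit in $\mathsf N_2$ is less than $\frac12$. Therefore $\liminf\mathfrak d(\mathsf N_1,\mathsf N_2)>0$, and the theorem follows. ∎

## References

Bingham, N. H. & Pitts, S. M. (1999). Non-parametric estimation for the $M/G/\infty$ queue. *Ann. Inst. Statist. Math.* **51**, 71–97.

Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probab. Theory Related Fields* **178**, 827–860.

Borovkov, A. A. (1967). On limit laws for service processes in multi-channel systems. *Siberian Math. J.* **8**, 746–763.

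Brown, L. D. & Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* **24**, 2384–2398.

Brown, M. (1970). An $M/G/\infty$ estimation problem. *Ann. Math. Statist.* **41**, 651–654.

Davies, R. B. (1973). Asymptotic inference in stationary Gaussian time-series. *Adv. in Appl. Probab.* **5**, 469–497.

Demko, S., Moss, W. F. & Smith, P. W. (1984). Decay rates for inverses of band matrices. *Math. Comp.* **43**, 491–499.

Goldenshluger, A. (2015). Nonparametric estimation of service time distribution in the $M/G/\infty$ queue and related estimation problems. arXiv:1508.00076. A version appeared in *Adv. in Appl. Probab.* **48** (2016), 1117–1138.

Goldenshluger, A. (2018). The $M/G/\infty$ estimation problem revisited. *Bernoulli* **24**, 2531–2568.

Goldenshluger, A. & Jacobovic, R. (2021). Smoluchowski processes and nonparametric estimation of functionals of particle displacement distributions from count data. arXiv:2108.06954.

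Goldenshluger, A. & Koops, D. T. (2019). Nonparametric estimation of service time characteristics in infinite-server queues with nonstationary Poisson input. *Stoch. Syst.* **9**, 183–207.

Golubev, G. K., Nussbaum, M. & Zhou, H. H. (2010). Asymptotic equivalence of spectral density estimation and Gaussian white noise. *Ann. Statist.* **38**, 181–214.

Grenander, U. & Szegő, G. (1958). *Toeplitz Forms and Their Applications.* University of California Press.

Last, G. & Penrose, M. D. (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Related Fields* **150**, 663–690.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory.* Springer.

Linial, N. & Meshulam, R. (2006). Homological connectivity of random 2-complexes. *Combinatorica* **26**, 475–487.

Low, M. G. & Zhou, H. H. (2007). A complement to Le Cam's theorem. *Ann. Statist.* **35**, 1146–1165.

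Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* **24**, 2399–2430.

Pickands, J. & Stine, R. A. (1997). Estimation for an $M/G/\infty$ queue with incomplete information. *Biometrika* **84**, 295–308.

Ray, K. & Schmidt-Hieber, J. (2018). The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. *Math. Stat. Learn.* **1**, 101–170.
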